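# Multi-Objective Online Learning with Signed Discrepancies: A Trichotomy of Static Regrets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which round-wise static regrets can be minimized in multi-objective online convex optimization. We consider every signed discrepancy metric φ of the loss gap that is monotone, positively homogeneous and Lipschitz, and that reduces to the usual gap when the objectives coincide. For convex Lipschitz losses, full information, and bounded Euclidean domains of unrestricted dimension, we show that exactly three minimax rates occur. The rate is $\Theta(\sqrt T)$ if φ lies below a linear scalarization, $\Theta(T^{2/3})$ if it does not but $\varphi(z)+\varphi(-z)\le0$ for all $z$, and $\Theta(T)$ otherwise. The signed Pareto suboptimality gap belongs to the middle class, with rate $\Theta(\min\{T,T^{2/3}(\log m)^{1/3}\})$ for $m\ge2$ objectives. We attain the middle rate with the Online Branching Multiple Descent algorithm, and prove that attaining it requires both randomization and $\exp(\Omega(T^{2/3}))$ gradient evaluations. A second variant has dimension-free regret $\tilde O(\sqrt T)$ for smooth monotone Lipschitz scalarizations, including the hypervolume of a single decision with bounded losses.

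## 1 Introduction

Online systems are rarely judged by one number. A recommender is scored on clicks and on purchases, and a shared model is scored on each of its tasks. Compared with a fixed alternative, such a system is worse in every objective on some requests, better in every objective on others, and incomparable on the rest. A multi-objective static regret has to add these outcomes up.

The framework of Multi-Objective Online Convex Optimization was introduced in *Multi-Objective Online Learning* (MOOL, 2022), together with Online Mirror Multiple Descent (OMMD), which follows a convex combination of the objectives' gradients. That paper measures each round by the Pareto suboptimality gap (PSG). It observes that PSG gives no credit for rounds in which the learner dominates the comparator, and so cannot generalize the classical static regret. It asks for a discrepancy metric that can be negative, offers one based on linear weights, and leaves the general treatment open. It also proposes the hypervolume as a subject for future work.

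Later work compares cumulative loss vectors instead (Jiang et al., 2023; Xu and Klabjan, 2023; Guan and Xu, 2026). The resulting regret is controlled by the regret of any fixed linear scalarization, so its optimal rate can be attained by optimizing one objective and ignoring the others. Two questions therefore remain. Which signed metrics admit sublinear regret? Does any of them call for more than a fixed scalarization?

We answer both questions for all monotone, positively homogeneous, Lipschitz and normalized metrics. Two elementary conditions on the metric decide whether its dimension-free minimax regret is of order $\sqrt T$, $T^{2/3}$ or $T$. The first class consists exactly of the metrics that lie below a fixed scalarization. The second contains the signed version of PSG and the median of the objectives' loss gaps. The same exponents appear in finite partial monitoring (Bartók et al., 2014), where they result from limited feedback. Here the learner sees the entire loss function.

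We also determine the reach of gradient composition. On the unit ball of any fixed dimension, either OMMD with a suitable memoryless weight rule has regret $O(\sqrt T)$, or every deterministic algorithm has linear regret. For the signed PSG, the min-norm solver (Désidéri, 2012) is such a rule on the line, and no deterministic algorithm succeeds in the plane.

Our algorithm plays against itself. This is a known way to handle skew-symmetric comparisons (Fishburn, 1984; Dudík et al., 2015; Swamy et al., 2024). Applied to a discretization of an $n$-dimensional domain it gives $\tilde O(\sqrt{nT})$, which is vacuous for $n\ge T$. The difficulty lies in removing $n$: the induced losses are not convex, and even convex Lipschitz losses lack dimension-free uniform convergence (Shalev-Shwartz et al., 2009).

We use experts that guess a sparse sequence of updates, in the spirit of Ben-David et al. (2009). They approximate a comparator's loss from one side only, whereas algorithmic chaining (Cesa-Bianchi et al., 2017) uses two-sided covers. We develop a recursion that chains one-sided approximations. Its building block is the Prod update (Cesa-Bianchi et al., 2007) relative to a baseline (Even-Dar et al., 2008; Sani et al., 2014). Our lower bound turns any witness of non-scalarizability into a code and combines it with convex functions of the kind constructed by Feldman (2016).

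In summary, multi-objective online learning does offer static guarantees beyond linear scalarization. Within the above class of metrics, we identify all of them and determine their minimax regret.

## 2 Preliminaries

### 2.1 Online Convex Optimization

At round $t=1,\dots,T$, the learner chooses a distribution $p_t$ on a set $\mathcal X$. The adversary knows $p_t$ and the past, and chooses $F_t=(f_t^1,\dots,f_t^m)$. A decision $x_t\sim p_t$ is then drawn and $F_t$ is revealed. Throughout, $m,T\ge2$, the horizon is known, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1 (Domain and losses).** $\mathcal X$ is a nonempty convex compact subset of the unit ball of $\mathbb R^n$. Each $f_t^i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz.

We write $\nabla F_t(x)\in\mathbb R^{n\times m}$ for a matrix of subgradients, $\Pi$ for the projection onto $\mathcal X$, and $\ell(p)=\mathbb E_{x\sim p}\ell(x)$. If $\|g_t\|\le1$, the iteration $x_{t+1}=\Pi(x_t-2g_t/\sqrt T)$ satisfies (Zinkevich, 2003)

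$$\sum_t\langle g_t,x_t-u\rangle\le2\sqrt T\qquad\text{for all }u\in\mathcal X.\tag{1}$$

### 2.2 Multi-Objective Optimization

Vectors are ordered coordinatewise, $\mathbf 1$ is the all-one vector, and $\Delta_m$ is the probability simplex. Euclidean OMMD is the above iteration with $g_t=\nabla F_t(x_t)\lambda_t$ for some $\lambda_t\in\Delta_m$. The min-norm solver chooses $\lambda_t$ to minimize $\|g_t\|$.

For two decisions with loss gap $z=F(x)-F(u)$, the PSG of $x$ relative to $u$ is $(\min_iz_i)_+$ (Turgay et al., 2018; MOOL, 2022).

## 3 Multi-Objective Static Regret with Signed Discrepancies

**Definition 1 (Signed discrepancy metric).** A function $\varphi:\mathbb R^m\to\mathbb R$ is a *metric* if:

- it is nondecreasing in each coordinate;
- $\varphi(cz)=c\varphi(z)$ for all $c\ge0$;
- $\varphi(c\mathbf 1)=c$ for all $c\in\mathbb R$;
- it is $L$-Lipschitz in $\|\cdot\|_\infty$ for some $L$.

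The first three conditions say that φ respects dominance, does not depend on the common unit of loss, and is the classical gap when the objectives coincide. The conditions imply $\min_iz_i\le\varphi(z)\le\max_iz_i$ and $L\ge1$. The static regret and its dimension-free minimax value are

$$R_\varphi(T)=\sup_{u\in\mathcal X}\sum_{t=1}^T\varphi\big(F_t(x_t)-F_t(u)\big),\qquad
\mathcal R_\varphi(T)=\sup_{n,\mathcal X}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\mathbb E\,R_\varphi(T).$$

**Definition 2.** A metric is *scalarizable* if some $\lambda\in\Delta_m$ satisfies $\varphi(z)\le\lambda^\top z$ for all $z$. It is *balanced* if $\varphi(z)+\varphi(-z)\le0$ for all $z$.

Scalarizable metrics are balanced. Our main result states that these two properties determine the minimax rate.

**Theorem 1 (Trichotomy).** Under Assumption 1, the following holds for every metric φ, with constants depending only on φ.

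(a) If φ is scalarizable, then $\mathcal R_\varphi(T)=\Theta(\sqrt T)$.

(b) If φ is balanced but not scalarizable, then $\mathcal R_\varphi(T)=\Theta(T^{2/3})$.

(c) If φ is not balanced, then $\mathcal R_\varphi(T)=\Theta(T)$.

All lower bounds hold for i.i.d. losses on a unit ball. Its dimension is 1 in (a) and (c), and $O(T^{2/3})$ in (b).

**Remark.** A balanced φ lies below the odd metric $(\varphi(z)-\varphi(-z))/2$, and no other balanced metric lies above an odd one. The most demanding learnable metrics are therefore exactly the odd ones. Among them, the linear ones have rate $\sqrt T$ and all others have rate $T^{2/3}$.

The lower bound in (b) starts from the following alternative.

**Proposition 1.** For every metric φ and matrix $J\in\mathbb R^{n\times m}$, exactly one of the following holds.

(i) Some $\lambda(J)\in\Delta_m$ satisfies $\varphi(J^\top w)\le\langle J\lambda(J),w\rangle$ for all $w\in\mathbb R^n$.

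(ii) There are $w_1,\dots,w_l\in\mathbb R^n$ with $\sum_jw_j=0$ and $\sum_j\varphi(J^\top w_j)>0$.

Call φ *$n$-scalarizable* if (i) holds for every $J\in\mathbb R^{n\times m}$. For $n\ge m$ this is the same as being scalarizable.

**Theorem 2 (Deterministic learners).** Let φ be a metric, and let Assumption 1 hold with $\mathcal X$ the unit ball of $\mathbb R^n$. If φ is $n$-scalarizable, then OMMD with $\lambda_t=\lambda(\nabla F_t(x_t))$ has $R_\varphi(T)\le2\sqrt T$. Otherwise there is $c=c(\varphi,n)>0$ such that every deterministic learner has $R_\varphi(T)\ge cT$ on some loss sequence.

## 4 Online Branching Multiple Descent

We solve a more general scalar problem and then apply it to balanced metrics. The loss at round $t$ is $\ell_t=\Psi_t\circ F_t$, and both $\Psi_t$ and $F_t$ are revealed after $p_t$ is chosen.

**Assumption 2 (Monotone scalarization).** Each $\Psi_t:\mathbb R^m\to\mathbb R$ is nondecreasing and $\frac12$-Lipschitz in $\|\cdot\|_\infty$.

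Then $|\ell_t(x)-\ell_t(y)|\le1$ on $\mathcal X$, but $\ell_t$ need not be convex. The next assumption is used only by the second variant of the algorithm. It holds whenever the $\Psi_t$ have uniformly bounded Hessians.

**Assumption 3 (Weak convexity).** Each $\Psi_t$ is differentiable, and for a known $\beta\ge0$ and all $a,a'$,
$$\Psi_t(a')\ge\Psi_t(a)+\langle\nabla\Psi_t(a),a'-a\rangle-\beta\|a'-a\|_\infty^2.$$

### 4.1 The Algorithm

The objective that should be descended depends on the unknown comparator, so the algorithm branches over the possibilities. Fix a finite set $C$ of step sizes, a rate $q\in(0,1]$ and $\gamma\ge0$. A *branch* is a sequence $\omega=(\omega_1,\dots,\omega_T)$ in which each $\omega_t$ is either idle or a pair $(i,c)\in\{1,\dots,m\}\times C$. Starting from a fixed point of $\mathcal X$, it generates

$$y_{t+1}^\omega=\Pi\big(y_t^\omega-\gamma g_t^\omega-c\nabla f_t^i(y_t^\omega)\big),\qquad g_t^\omega=\nabla F_t(y_t^\omega)\nabla\Psi_t(F_t(y_t^\omega)).\tag{2}$$

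The term with $c$ is absent on idle rounds, and the term with γ is absent when $\gamma=0$. Under the prior π, the entries $\omega_t$ are independent, idle with probability $1-q$, and otherwise uniform. Put $\Lambda=\log(m|C|)$.

Online Branching Multiple Descent (OBMD) is defined recursively. Each level receives a *hint* $y_t\in\mathcal X$ before predicting. Level 0 plays its hint. Level $k\ge1$ uses

$$\alpha=2^{-k},\qquad\eta=\frac{\alpha}{2(1-\alpha)},\qquad h(s)=(1-\alpha)s+\frac\alpha2s^2\quad(|s|\le1).$$

We extend $h$ to $\mathbb R$ along its tangents at $\pm1$. It is then convex and differentiable, with $0\le h'\le1$.

> **Algorithm 1: Level $k\ge1$ of OBMD**
>
> **Initialize:** for each branch ω, a weight $w^\omega=\pi(\omega)$ and a copy $A^\omega$ of level $k-1$.
>
> **For** $t=1,\dots,T$:
> 1. Receive the hint $y_t$. Give the hint $y_t^\omega$ to $A^\omega$ and obtain its output $p_t^\omega$.
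> 2. Output $p_t=\alpha\delta_{y_t}+(1-\alpha)\bar p_t$, where $\bar p_t=\sum_\omega w^\omega p_t^\omega/\sum_\omega w^\omega$.
> 3. Receive $(F_t,\Psi_t)$. Set $s_t=\ell_t-\ell_t(y_t)$ and $\Psi_t'=h(\Psi_t-\ell_t(y_t))$.
> 4. Multiply each $w^\omega$ by $1-\eta s_t(p_t^\omega)$.
> 5. Pass $(F_t,\Psi_t')$ to each $A^\omega$, and apply (2) with $\Psi_t'$ in place of $\Psi_t$.

The full algorithm is level $K=\lceil\log_2T\rceil$ with arbitrary hints. With $b=1+\beta$, its two variants use the following parameters at level $k$.

| Variant | $q$ | $\gamma$ | $C$ | $\Lambda$ |
|---|---|---|---|---|
| OBMD-I | $(\alpha^4/(\Lambda^2T))^{1/3}$ | $0$ | $\{0,\,2/\sqrt{qT}\}$ | $\log(2m)$ |
| OBMD-II | $\min\{1,\alpha\sqrt{b/(\Lambda T)}\}$ | $q/(4b)$ | $[-2,2]\cap\frac1T\mathbb Z$ | $\log(m(4T+1))$ |

### 4.2 Analysis

Let $\psi(r)=r+r^2/2$, which is increasing on $[-1,\infty)$. The first lemma shows that little information is needed to steer a branch so that it does almost as well as a given comparator.

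**Lemma 1.** Fix $u\in\mathcal X$ and a sequence $(F_t,\Psi_t)$ satisfying Assumptions 1 and 2. There is a distribution ρ on branches with $\mathrm{KL}(\rho\|\pi)=qT\Lambda$ and

$$\mathbb E_{\omega\sim\rho}\sum_t\psi\big(\ell_t(y_t^\omega)-\ell_t(u)\big)\le E.$$

For OBMD-I, $E=\frac32\sqrt{T/q}$. For OBMD-II under Assumption 3, $E=10b/q+qT$.

The second lemma shows that each level halves the dependence on the quality of the hints. Subscripts on $\alpha,q,E$ indicate the level.

**Lemma 2.** Under the assumptions of Lemma 1, for all hints and all $u\in\mathcal X$, level $k\ge0$ satisfies

$$\sum_t\big(\ell_t(p_t)-\ell_t(u)\big)\le U_k+2^{-k}\sum_t\psi\big(\ell_t(y_t)-\ell_t(u)\big),\qquad U_k=\sum_{j=1}^k\Big(2\alpha_jE_j+\frac{2q_jT\Lambda}{\alpha_j}\Big).$$

**Theorem 3.** Under Assumptions 1 and 2, in every dimension and for every loss sequence, the regret $\sup_u\sum_t(\ell_t(p_t)-\ell_t(u))$ is at most

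(a) $21\,T^{2/3}(\log2m)^{1/3}$ for OBMD-I;

(b) $O\big(\sqrt{(1+\beta)T\log(mT)}\,\log T\big)$ for OBMD-II, if Assumption 3 also holds.

To minimize $R_\varphi$, we draw $x_t\sim p_t$ and give OBMD the scalarization

$$\Psi_t(a)=-\varphi\big(F_t(x_t)-a\big)/(2L).\tag{3}$$

**Corollary 1.** Under Assumption 1, for every balanced metric, OBMD-I with (3) has

$$\mathbb E\,R_\varphi(T)\le42L\,T^{2/3}(\log2m)^{1/3}.$$

With probability at least $1-\delta$, $R_\varphi(T)$ exceeds this bound by at most $\sqrt{8T\log(1/\delta)}$.

**Remark.** The proof of the expectation bound does not use homogeneity. With OBMD-II it gives $\tilde O(\sqrt T)$ for smooth balanced functions such as $\frac12(z_1+z_2+\tanh(z_1-z_2))$. This function has no linear majorant and meets every other condition of Definition 1. Homogeneity therefore cannot be dropped from Theorem 1.

## 5 Lower Bounds

A non-scalarizable metric lets the adversary charge the learner for staying near the center of a set of candidate comparators. A convex penalty charges it for moving toward the wrong candidate. We formalize the first ingredient, writing decisions as $x=(x_0,x')\in\mathbb R\times\mathbb R^n$.

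**Definition 3 (Trap).** Let $\varepsilon>0$ and $B\ge1$. An $(\varepsilon,B,N)$-*trap* for φ consists of a finite set $V$ of at least $N$ unit vectors in $\mathbb R^n$ with pairwise inner products at most $1/(2B)$, and a random linear map $G:\mathbb R^{1+n}\to\mathbb R^m$ with 1-Lipschitz coordinates. For an independent uniform sign ζ, they must satisfy

$$\mathbb E_{G,\zeta}\,\varphi\big(G(x-(\zeta,v))\big)\ge\varepsilon(1-B\|x'\|^2)\qquad\text{for all }x\text{ and all }v\in V.$$

By scaling $G$, we may replace ε by any smaller positive number.

A *$Q$-query learner* accesses the losses only through at most $Q$ adaptive calls in total. Each call returns $(F_t(x),\nabla F_t(x))$ for a completed round $t$ and a point $x$ of the learner's choice.

**Lemma 3.** Suppose φ has an $(\varepsilon,B,N)$-trap with $\varepsilon\le1/(6B)$. On the unit ball of $\mathbb R^{1+n}$, i.i.d. losses satisfying Assumption 1 can force $\mathbb E\,R_\varphi(T)\ge\varepsilon T/16$

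(a) against any learner, if $N\ge16B\,e^{3B\varepsilon T}$;

(b) against any $Q$-query learner, if $N\ge16B(Q+1)$.

**Lemma 4.** If a metric is not scalarizable, there are $c_0>0$ and $B\ge1$ such that, for every integer $d\ge1$, it has a $(c_0/\sqrt d,\,B,\,e^{d/(8B^2)})$-trap of dimension $O_\varphi(d)$.

These lemmas give the lower bound in Theorem 1(b). They also bound the number of gradients needed.

**Theorem 4 (Query complexity).** Let φ be a non-scalarizable metric and $Q\ge2$. On a unit ball of dimension $O_\varphi(\log Q)$, every randomized $Q$-query learner has worst-case expected regret $\Omega_\varphi(T/\sqrt{\log Q})$ under Assumption 1.

**Remark.** A dimension-free regret of $O(T^{2/3})$ thus needs $\exp(\Omega(T^{2/3}))$ queries. By Theorems 1, 2 and 4, scalarizability of a metric is equivalent to each of the following:

- dimension-free regret $o(T^{2/3})$ is attainable;
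- a deterministic learner has sublinear regret on the unit ball of $\mathbb R^m$;
- dimension-free regret $T^{1-\Omega(1)}$ is attainable with $\mathrm{poly}(T)$ queries.

## 6 Applications

Assumption 1 is in force throughout this section.

### 6.1 The Signed Pareto Suboptimality Gap

Subtracting the PSG of $u$ relative to $x$ from that of $x$ relative to $u$ gives

$$\sigma(z)=(\min_iz_i)_+-(\min_i(-z_i))_+=\operatorname{median}\{\min_iz_i,\,0,\,\max_iz_i\}.$$

This is an odd metric with $L=1$. It is positive when the learner is worse in every objective, negative when it is better in every objective, and zero otherwise. Any balanced metric that agrees with PSG on $\{z:\max_iz_i\ge0\}$ lies below σ. By Theorem 1, σ gives the least credit for domination that makes such a metric learnable.

**Corollary 2.** With universal constants, $\mathcal R_\sigma(T)=\Theta(\min\{T,T^{2/3}(\log m)^{1/3}\})$. On $[-1,1]$, OMMD with the min-norm solver has $R_\sigma(T)\le2\sqrt T$. On the unit ball of any dimension $n\ge2$, every deterministic learner has linear worst-case regret.

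### 6.2 A Majority of the Objectives

Let $\varphi_k(z)$ be the $k$-th smallest coordinate of $z$. This is the smallest gap that the learner meets on $k$ objectives in a given round. The $k$ objectives may change from round to round.

**Corollary 3.** For fixed $m$, $\mathcal R_{\varphi_k}(T)$ is $\Theta(\sqrt T)$ for $k=1$, $\Theta(T^{2/3})$ for $2\le k\le(m+1)/2$, and $\Theta(T)$ for larger $k$. On the unit ball of $\mathbb R^n$, deterministic sublinear regret is possible if and only if $k\le\lceil m/(n+1)\rceil$. In that case, OMMD attains regret $2\sqrt T$ by following a centerpoint of the gradients.

### 6.3 Hypervolume

Suppose $F_t(\mathcal X)\subset[0,1]^m$, and fix a reference point $r\in(1,\infty)^m$. The hypervolume of decisions $x^1,\dots,x^k$ at round $t$ is the volume of $\bigcup_j[F_t(x^j),r]$. Zhang and Golovin (2020) study hypervolume regret for a fixed black-box function. Theorem 3 covers adversarially changing convex losses.

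**Corollary 4.** A learner that plays $k$ decisions per round can attain expected cumulative hypervolume within $O(T^{2/3})$ of that of the best fixed $k$ decisions. For $k=1$, the bound improves to $O(\sqrt T\log^{3/2}T)$, and $\Omega(\sqrt T)$ is unavoidable. The constants depend on $m,k,r$ and not on $n$.

## 7 Conclusions

We classified the static regrets induced by monotone, homogeneous, Lipschitz and normalized functions of the loss gap. In unrestricted dimension, those below a linear scalarization have the classical rate. Every other learnable one has rate $T^{2/3}$, and reaching that rate requires randomization and superpolynomially many gradients. OBMD is accordingly not a practical optimizer. Open directions include the exact dependence on the dimension, a classification without homogeneity, and assumptions on the losses under which the middle class becomes tractable.

## Appendix: Omitted Proofs

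Sections A.1 and A.2 treat deterministic learners, A.3 to A.6 analyze OBMD, and A.7 to A.9 prove the lower bounds and the trichotomy. The remaining sections cover the applications.

### A.1 Proof of Proposition 1

Summing (i) over the $w_j$ contradicts (ii), so at most one holds. Suppose (ii) fails. Put $\chi(w)=\varphi(J^\top w)$ and

$$\hat\chi(w)=\sup\Big\{\sum_j\chi(w_j):\ \sum_jw_j=w\Big\},$$

where the supremum is over finite families. Appending $-w$ to a family shows that $\chi(w)\le\hat\chi(w)\le-\chi(-w)$. Thus $\hat\chi$ is finite and $\hat\chi(0)=0$. It is superadditive and positively homogeneous, hence concave. A supergradient $g$ at $0$ therefore satisfies

$$\min_i\langle J_i,w\rangle\le\chi(w)\le\langle g,w\rangle\qquad\text{for all }w,$$

where the $J_i$ are the columns of $J$. So $g$ cannot be strictly separated from their convex hull, and $g=J\lambda$ for some $\lambda\in\Delta_m$. ∎

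### A.2 Proof of Theorem 2

Suppose φ is $n$-scalarizable, and let $J_t=\nabla F_t(x_t)$. Convexity gives $F_t(x_t)-F_t(u)\le J_t^\top(x_t-u)$. By monotonicity and (i),

$$\varphi(F_t(x_t)-F_t(u))\le\langle J_t\lambda_t,x_t-u\rangle,$$

and (1) gives the bound.

Otherwise, take $J$ and $w_1,\dots,w_l$ as in (ii), scaled so that the columns of $J$ and the $w_j$ have norm at most 1. Let $a=\frac1l\sum_j\varphi(J^\top w_j)>0$. Let $u=-w_j$ for a uniform index $j$, so that $\mathbb Eu=0$. The adversary knows $x_t$ and responds as follows.

- If $\|x_t\|\le a/(2L)$, it plays $F_t(x)=J^\top x$. The discrepancy averaged over $u$ is at least $a-L\|x_t\|\ge a/2$.
- Otherwise it plays $F_t(x)=\langle x_t/\|x_t\|,x\rangle\mathbf 1$. The averaged discrepancy is $\|x_t\|>a/(2L)$.

The losses do not depend on $u$, so $R_\varphi(T)\ge aT/(2L)$. ∎

### A.3 Proof of Lemma 1

Under ρ, each round is active (not idle) independently with probability $q$. On an active round, the pair $(i,c)$ is a deterministic function of $t$ and the current point $y=y_t^\omega$, specified below. On the support of ρ we have $\rho(\omega)/\pi(\omega)=(m|C|)^{\#\text{active rounds}}$, which gives $\mathrm{KL}(\rho\|\pi)=qT\Lambda$. Write $r_t=\ell_t(y)-\ell_t(u)\in[-1,1]$.

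**OBMD-I.** Let $e_t=\frac12\max_i(f_t^i(y)-f_t^i(u))_+\in[0,1]$. Assumption 2 gives $r_t\le e_t$, so $\psi(r_t)\le\frac32e_t$.

On an active round, choose a maximizing $i$. Use the step $\bar c=2/\sqrt{qT}$ if $e_t>0$, and the step $0$ otherwise. In both cases, convexity and the nonexpansiveness of Π give

$$\|y_{t+1}^\omega-u\|^2\le\|y-u\|^2-4\bar ce_t+\bar c^2.$$

The point does not move on idle rounds, and activity at round $t$ is independent of $y$. Telescoping yields $4\bar cq\,\mathbb E\sum_te_t\le4+\bar c^2qT=8$. Hence $\mathbb E\sum_te_t\le\sqrt{T/q}$.

**OBMD-II.** Let $z=\nabla F_t(y)^\top(y-u)$, $e_t=\|z\|_\infty\le2$ and $g=g_t^\omega$. Since $\|\nabla\Psi_t\|_1\le\frac12$, we have $\|g\|\le\frac12$. Convexity gives $F_t(u)\ge F_t(y)-z$, so

$$r_t\le\bar r:=\Psi_t(F_t(y))-\Psi_t(F_t(y)-z).$$

Assumption 2 gives $|\bar r|\le e_t/2$, and Assumption 3 gives $\bar r\le\langle g,y-u\rangle+\beta e_t^2$. Therefore

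$$\psi(r_t)\le\psi(\bar r)\le\langle g,y-u\rangle+be_t^2.\tag{4}$$

On an active round, choose $i$ with $|z_i|=e_t$, and let $c\in C$ be $z_i$ rounded toward zero. Then

$$\begin{aligned}\|y-u-\gamma g-c\nabla f_t^i(y)\|^2-\|y-u-\gamma g\|^2&\le-2cz_i+c^2+\gamma|c|\\&\le-e_t^2+T^{-2}+\gamma e_t\\&\le-\tfrac12e_t^2+\tfrac12\gamma^2+T^{-2}.\end{aligned}$$

Also $\|y-u-\gamma g\|^2\le\|y-u\|^2-2\gamma\langle g,y-u\rangle+\gamma^2/4$. Using $q=4\gamma b$ and (4), we obtain

$$\mathbb E\|y_{t+1}^\omega-u\|^2\le\mathbb E\|y_t^\omega-u\|^2-2\gamma\,\mathbb E\psi(r_t)+\gamma^2+T^{-2}.$$

Telescoping gives $\mathbb E\sum_t\psi(r_t)\le(5+\gamma^2T)/(2\gamma)\le10b/q+qT$. ∎

### A.4 Proof of Lemma 2

We use induction on $k$. Level 0 satisfies the claim because $r\le\psi(r)$.

Let $k\ge1$. Since $h$ is convex and $0\le h'\le1$, the function $\Psi_t'$ inherits Assumption 2 from $\Psi_t$, and also Assumption 3 with the same β. Thus Lemma 1 and the induction hypothesis apply to the losses $\ell_t'=\Psi_t'\circ F_t=h\circ s_t$, which are the same for all branches. Let ρ be the distribution that Lemma 1 provides for these losses.

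Let $W$ be the total weight after round $T$. The total weight starts at 1 and is multiplied by $1-\eta s_t(\bar p_t)$ in round $t$, so

$$\log W\le-\eta\sum_ts_t(\bar p_t).$$

For a lower bound, note that $|\eta s_t|\le\frac12$ and that $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$. Two applications of Jensen's inequality give

$$\log W\ge-qT\Lambda+\mathbb E_\rho\sum_t\log(1-\eta s_t(p_t^\omega))\ge-qT\Lambda-\eta\,\mathbb E_\rho\sum_t\mathbb E_{x\sim p_t^\omega}\big[s_t(x)+\eta s_t(x)^2\big].$$

We have $s_t(p_t)=(1-\alpha)s_t(\bar p_t)$ because $s_t(y_t)=0$. Moreover, $(1-\alpha)(s+\eta s^2)=h(s)$ on $[-1,1]$, and $(1-\alpha)/\eta\le2/\alpha$. Comparing the two bounds on $\log W$ gives

$$\sum_ts_t(p_t)\le\frac{2qT\Lambda}\alpha+\mathbb E_\rho\sum_t\ell_t'(p_t^\omega).$$

Apply the induction hypothesis to each $A^\omega$, whose hint coefficient is $2^{-(k-1)}=2\alpha$, and then apply Lemma 1:

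$$\mathbb E_\rho\sum_t\ell_t'(p_t^\omega)\le\sum_t\ell_t'(u)+U_{k-1}+2\alpha E_k.$$

Finally, $\ell_t'(u)=h(s_t(u))=s_t(u)+\alpha\psi(-s_t(u))$. Hence

$$\sum_t\big(s_t(p_t)-s_t(u)\big)\le U_k+\alpha\sum_t\psi(-s_t(u)),$$

which is the claim. ∎

### A.5 Proof of Theorem 3

At level $K$, the hint term in Lemma 2 is at most $\frac32T2^{-K}\le\frac32$.

For OBMD-I, we have $q\le1$ because $\Lambda\ge1$. The $j$-th summand of $U_K$ is

$$3\alpha_j\sqrt{T/q_j}+2q_jT\Lambda/\alpha_j=5\alpha_j^{1/3}\Lambda^{1/3}T^{2/3}.$$

Since $\sum_{j\ge1}2^{-j/3}<3.85$, part (a) follows.

For OBMD-II, if $b>\Lambda T$ the claim follows from the trivial bound $T$. Otherwise $q_j=\alpha_j\sqrt{b/(\Lambda T)}$, and the $j$-th summand is

$$20\alpha_jb/q_j+2\alpha_jq_jT+2q_jT\Lambda/\alpha_j\le24\sqrt{b\Lambda T}.$$

Summing over the $K$ levels gives (b). ∎

### A.6 Proof of Corollary 1

The function (3) satisfies Assumption 2. Theorem 3 holds for every sequence, so it applies to the realized one even though $\Psi_t$ depends on $x_t$. Multiplying its bound by $2L$ gives

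$$R_\varphi(T)\le42L\,T^{2/3}(\log2m)^{1/3}+\sum_tD_t,\qquad D_t=\mathbb E_{\tilde x\sim p_t}\varphi\big(F_t(x_t)-F_t(\tilde x)\big).$$

Given the past and $F_t$, the points $x_t$ and $\tilde x$ are i.i.d. Exchanging them and using balance shows that $D_t$ has nonpositive conditional mean. This proves the expectation bound. Since $D_t\in[-2,2]$, the Azuma–Hoeffding inequality gives the tail bound. ∎

### A.7 Proof of Lemma 3

We prove a bound of $\varepsilon T/8$ on the ball of radius 2. Replacing each loss $F(x)$ by $F(2x)/2$ transfers it to the unit ball and halves the regret.

**The penalty.** Let $\tau=1/(2B)$. Fix an ordering of $V$, and let $v(x)$ be the first maximizer of $\langle v,x'\rangle$ over $V$. For $S\subset V$, define

$$P_S(x)=\tfrac23\operatorname{dist}(x',\operatorname{conv}V)+\tfrac13\max_{v\in S}(\langle v,x'\rangle-\tau)_+,$$

where an empty maximum is 0. This function is convex, nonnegative and 1-Lipschitz. It vanishes at $(\pm1,v)$ for every $v\in V\setminus S$.

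If $\|x'\|\le2$ and $y$ is the projection of $x'$ onto $\operatorname{conv}V$, then

$$\|x'\|^2=\langle x',y\rangle+\langle x',x'-y\rangle\le\langle v(x),x'\rangle+2\operatorname{dist}(x',\operatorname{conv}V).$$

Consequently,

$$v(x)\in S\quad\Longrightarrow\quad P_S(x)\ge\tfrac13(\|x'\|^2-\tau)_+.\tag{5}$$

**The adversary.** Draw $u=(\zeta,v^*)$ uniformly from $\{\pm1\}\times V$, and put $\kappa=3B\varepsilon\le\frac12$. Independently in each round, $F_t$ is a fresh copy of $G$ with probability $\frac12$, equals $P_S\mathbf 1$ with probability κ, and is zero otherwise. In part (a), $S$ is a fresh uniformly random subset of $V\setminus\{v^*\}$. In part (b), $S=V\setminus\{v^*\}$.

The losses do not involve ζ, so ζ is independent of $(x_t,v^*,F_t)$. Condition on $x_t=x$ and on $v^*$. If $v(x)\ne v^*$, then $v(x)\in S$ with probability at least $\frac12$. By the trap inequality and (5), the conditional mean of $\varphi(F_t(x)-F_t(u))$ is at least

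$$\frac\varepsilon2\Big(\frac12-B(\|x'\|^2-\tau)\Big)+\frac{B\varepsilon}2(\|x'\|^2-\tau)_+\mathbb 1\{v(x)\ne v^*\}\ \ge\ \frac\varepsilon4-2B\varepsilon\,\mathbb 1\{v(x)=v^*\}.$$

It suffices to prove $\mathbb P(v(x_t)=v^*)\le1/(16B)$ for every $t$. The expected regret is then at least $\varepsilon T/8$ on average over $v^*$, and hence for some fixed $v^*$. For a fixed $v^*$, the losses are i.i.d.

**Part (a).** Reveal to the learner the type of each completed round, along with its $G$ or $S$. Let $\mathbb P_v$ be the law given $v^*=v$, and let $\mathbb P_0$ be the law when each $S$ is a uniform subset of all of $V$. On histories before round $t$, we have $d\mathbb P_v/d\mathbb P_0\le2^\nu$, where ν is the number of penalty rounds so far. Hence

$$\mathbb P(v(x_t)=v^*)\le\frac1{|V|}\,\mathbb E_0\Big[2^\nu\sum_{v\in V}\mathbb 1\{v(x_t)=v\}\Big]=\frac{(1+\kappa)^{t-1}}{|V|}\le\frac1{16B}.$$

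**Part (b).** For the maximum in $P_S$, let the oracle use the subgradient given by the first maximizer in $S$ when the maximum is positive, and zero otherwise. If $v(x)\ne v^*$, its answer at $x$ is the same as for $S=V$.

Fix all randomness except $v^*$, and run the learner with $S=V$. Its queries and its decision at round $t$ determine at most $Q+1$ values of $v(\cdot)$. If $v^*$ is none of these, the actual run coincides with this one through that decision, and $v(x_t)\ne v^*$. So $\mathbb P(v(x_t)=v^*)\le(Q+1)/|V|\le1/(16B)$. ∎

### A.8 Proof of Lemma 4

Proposition 1 with $J=I$ gives vectors $z_j\in\mathbb R^m$, indexed by $j\in\mathbb Z_l$, with $\sum_jz_j=0$ and $a:=\sum_j\varphi(z_j)>0$. Normalize them so that $\sum_j\|z_j\|^2=1$. Then $a\le\sqrt l$. Set $c_0=a/(2l)$ and $B=lL^2/a^2\ge1$.

Divide $\mathbb R^{mld}$ into $ld$ slots of dimension $m$, indexed by $(i,j)\in\{1,\dots,d\}\times\mathbb Z_l$. For a word $s\in\mathbb Z_l^d$, let $v_s$ be the unit vector whose slot $(i,j)$ equals $-z_{s_i+j}/\sqrt d$.

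Let $G(x)$ be a uniformly random slot of $x'$. By the Lipschitz property, Cauchy–Schwarz and the AM–GM inequality,

$$\mathbb E\,\varphi\big(G(x-(\zeta,v_s))\big)\ge\frac a{l\sqrt d}-\frac{L\|x'\|}{\sqrt{ld}}\ge\frac1{\sqrt d}\Big(\frac a{2l}-\frac{L^2\|x'\|^2}{2a}\Big)=\frac{c_0}{\sqrt d}(1-B\|x'\|^2).$$

For fixed $s$ and uniform $s'$, the inner product $\langle v_s,v_{s'}\rangle$ is an average of $d$ independent variables in $[-1,1]$. They are centered because $\sum_jz_j=0$. By Hoeffding's inequality, the inner product exceeds $1/(2B)$ with probability at most $e^{-d/(8B^2)}$.

Let $V$ be a maximal family of the $v_s$ with pairwise inner products at most $1/(2B)$. Every $v_{s'}$ has inner product above $1/(2B)$ with some member of $V$. A union bound gives $|V|\ge e^{d/(8B^2)}$. ∎

### A.9 Proofs of Theorems 1 and 4

Let $\xi_1,\dots,\xi_T$ be independent uniform signs.

**Theorem 1(a).** Applying (1) to the losses $\lambda^\top F_t$ gives $R_\varphi(T)\le2\sqrt T$. On $[-1,1]$, the losses $F_t(x)=\xi_tx\mathbf 1$ force expected regret $\mathbb E|\sum_t\xi_t|=\Omega(\sqrt T)$.

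**Theorem 1(b).** The upper bound is Corollary 1. For the lower bound, apply Lemma 4 with

$$d=\lceil T^{2/3}\rceil+\lceil8B^2\log(16B)\rceil,$$

so that $N\ge16B\exp(T^{2/3}/(8B^2))$. Let $\varepsilon=cT^{-1/3}$. For a sufficiently small $c=c(\varphi)>0$, we have $\varepsilon\le\min\{c_0/\sqrt d,1/(6B)\}$ and $3B\varepsilon T\le T^{2/3}/(8B^2)$ for all $T$. Lemma 3(a) gives expected regret at least $cT^{2/3}/16$.

**Theorem 1(c).** We always have $R_\varphi(T)\le2T$. Take $z$ with $\|z\|_\infty=1$ and $a=\varphi(z)+\varphi(-z)>0$. On $[-1,1]$, let $F_t(x)=\xi_txz$. Given $x_t$, the expected discrepancy against $u$ is $a|x_t-u|/2$. Its average over $u=\pm1$ is $a/2$, so $\mathbb E\,R_\varphi(T)\ge aT/2$.

**Theorem 4.** Apply Lemma 4 with $d=\lceil8B^2\log(16B(Q+1))\rceil$, and Lemma 3(b) with $\varepsilon=\min\{c_0/\sqrt d,1/(6B)\}$. ∎

### A.10 Proof of Corollary 2

Write $\mathbf e_i$ for the standard basis vectors. The vectors $\mathbf 1$, $-\mathbf e_1$ and $\mathbf e_1-\mathbf 1$ lie in a plane, sum to zero, and have σ-values $1,0,0$. So σ is not $n$-scalarizable for any $n\ge2$.

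For $n=1$, oddness gives $\sigma(J^\top w)=w\,\sigma(J^\top)$. The number $\sigma(J^\top)$ is the point of $[\min_iJ_i,\max_iJ_i]$ nearest to zero, which is the min-norm gradient. Theorem 2 gives both deterministic claims.

The upper bound on $\mathcal R_\sigma$ follows from Corollary 1 and the bound $2T$. For $m<2^{64}$, the lower bound follows from Theorem 1(b) with two objectives, since duplicating an objective does not change σ.

Now let $m\ge2^{64}$. For $s\in\{1,\dots,m\}^d$, put $v_s=-(\mathbf e_{s_1},\dots,\mathbf e_{s_d})/\sqrt d$. The inner product $\langle v_s,v_{s'}\rangle$ is the fraction of positions where the words agree. For uniform $s'$, it exceeds $1/32$ with probability at most $2^dm^{-d/32}\le m^{-d/64}$. As in A.8, we obtain at least $m^{d/64}$ vectors with pairwise inner products at most $1/32$.

Let $G(x)=\frac12(\xi x_0\mathbf 1+x^{(j)})$, where ξ is a uniform sign and $x^{(j)}$ is a uniformly chosen one of the $d$ blocks of $x'$. For every real $w$ and every $i$,

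$$\mathbb E_\xi\,\sigma(\xi w\mathbf 1+\mathbf e_i/\sqrt d)=\tfrac12\big(|w|-(|w|-1/\sqrt d)_+\big)=\tfrac12\min\{|w|,1/\sqrt d\}.$$

With $w=x_0-\zeta$, we have $|w|\ge1$ with probability at least $\frac12$. Since also $\mathbb E_j\|x^{(j)}\|\le\|x'\|/\sqrt d$,

$$\mathbb E\,\sigma\big(G(x-(\zeta,v_s))\big)\ge\frac1{2\sqrt d}\Big(\frac14-\|x'\|\Big)\ge\frac{1-16\|x'\|^2}{16\sqrt d}.$$

This is a $(1/(16\sqrt d),16,m^{d/64})$-trap.

Let $\theta=\min\{1,((\log m)/T)^{1/3}\}$, $d=\lceil\theta^{-2}\rceil+8$ and $\varepsilon=\theta/3072$. Then $d\le10\theta^{-2}$, so $\varepsilon\le\min\{1/(16\sqrt d),1/96\}$. Moreover,

$$m^{d/64}\ge256\,e^{\theta T/64}=256\,e^{48\varepsilon T}.$$

Lemma 3(a) gives $\mathcal R_\sigma(T)=\Omega(\theta T)$. ∎

### A.11 Proof of Corollary 3

Each $\varphi_k$ is a metric, and $\varphi_k(-z)=-\varphi_{m+1-k}(z)$. It is therefore balanced exactly when $2k\le m+1$. The minimum $\varphi_1$ is scalarizable. For $k\ge2$, the vectors $\mathbf 1,-\mathbf e_1,\dots,-\mathbf e_m$ sum to zero and have values $1,0,\dots,0$, so $\varphi_k$ is not scalarizable. Theorem 1 gives the three rates.

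The centerpoint theorem (Rado, 1946) states that for any $m$ points $J_i\in\mathbb R^n$, counted with multiplicity, there is $g$ in their convex hull such that every closed halfspace containing $g$ contains at least $\lceil m/(n+1)\rceil$ of them. For $k\le\lceil m/(n+1)\rceil$, this gives $\varphi_k(J^\top w)\le\langle g,w\rangle$ for all $w$.

For larger $k$, distribute the $J_i$ as evenly as possible over the vertices of a nondegenerate $n$-simplex. Any $g$ has a positive barycentric coordinate. The halfspace on which this coordinate is at least its value at $g$ contains at most one vertex, and hence fewer than $k$ of the $J_i$. Write this halfspace as $\{y:\langle y,w\rangle\le\langle g,w\rangle\}$. Then $\varphi_k(J^\top w)>\langle g,w\rangle$, so $\varphi_k$ is not $n$-scalarizable. Theorem 2 completes the proof. ∎

### A.12 Proof of Corollary 4

Use the decision $y=(x^1,\dots,x^k)/\sqrt k$ and the $km$ objectives $f_t^i(\sqrt k\,y^j)/\sqrt k$. These satisfy Assumption 1. Hypervolume is a nonincreasing Lipschitz function of the $km$ loss values in $[0,1]^{km}$, and clipping extends it to $\mathbb R^{km}$ with the same properties. After rescaling its arguments, a small negative multiple of it satisfies Assumption 2. Theorem 3(a) gives the first bound.

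For $k=1$, choose a smooth nondecreasing $\chi:\mathbb R\to[0,\infty)$ whose derivative has compact support, with $\chi(s)=s$ on $[\min_ir_i-1,\max_ir_i]$. For small $c>0$, the function $\Psi(a)=-c\prod_i\chi(r_i-a_i)$ satisfies Assumption 2 and has a bounded Hessian. It equals $-c$ times the hypervolume on $[0,1]^m$, so Theorem 3(b) applies.

For the lower bound, take $\mathcal X=[-1,1]$, $f_t^1(x)=(1+\xi_tx)/2$ with independent uniform signs $\xi_t$, and all other objectives zero. The expected hypervolume regret is a positive constant times $\mathbb E|\sum_t\xi_t|=\Omega(\sqrt T)$. ∎
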